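# Risk management with weighted VaR at several dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an expected utility maximizer in a complete market who faces finitely many weighted value-at-risk (WVaR) constraints. The constraints concern wealth at different dates and are all evaluated at time zero. We assume that the growth factor of the state price density between consecutive dates is atomless and independent of the past, as in a Black–Scholes market. Although the constraints need not be convex, we prove that the attainable sequences of quantile functions form a closed convex cone. For strictly feasible risk limits, the value is the minimum of a finite-dimensional convex program, and a forward recursion of concave envelopes produces the only possible optimal wealth. We give an exact criterion for its optimality, which is always met under value-at-risk and expected shortfall. For a single terminal constraint, we determine exactly which limits admit a solution, including the limit on the boundary of the feasible set.

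**KEYWORDS**
concave envelope, expected shortfall, intermediate constraints, portfolio selection, quantile formulation, value-at-risk, weighted value-at-risk

## 1 | INTRODUCTION

An institution that invests for ten years reports its solvency many times along the way. A model of risk management should therefore be able to restrict wealth before the investment horizon. Basak and Shapiro (2001) impose a value-at-risk (VaR) limit at the horizon only. So does Wei (2018), who replaces VaR by the weighted VaR (WVaR) of He, Jin, and Zhou (2015), a class that also contains expected shortfall (ES) and the spectral and distortion risk measures. His main result, Theorem 4.7, expresses the optimal wealth through one concave envelope and shows that an optimum may fail to exist.

We extend that theorem to any finite family of WVaR constraints at any finite set of dates. The obstacle is that WVaR is generally not convex in wealth. With one date, convexity is restored by writing wealth as a decreasing function of the state price density and optimizing over its quantile function. With several dates, optimal wealth depends on the path, and the quantile functions at different dates are linked by the self-financing condition. We show that this link is itself convex when the state price density has atomless, independent growth factors. For one date, the condition only requires an atomless state price density.

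The closest work falls into two groups. The first keeps a single date. Mi and Xu (2023) and Ghossoub and Zhu (2025) treat rank-dependent preferences, the latter with a general distortion risk constraint and with existence results. Hu, Pesenti, and Shi (2026) treat a terminal ES constraint in markets that may be incomplete. We do not cover those preferences or markets.

The second group allows several dates but uses particular constraints. El Karoui, Jeanblanc, and Lacoste (2005) impose a floor. Kraft and Steffensen (2013) use dynamic programming for shortfall constraints, including constraints on intermediate wealth. Shi and Werker (2012) and Chen, Nguyen, and Stadje (2018) study VaR-type rules that are renewed over short periods. Bouchard, Bouveret, and Chassagneux (2016) and Jiao, Klopfenstein, and Tankov (2017) study hedging under probability or expected-loss requirements at several dates. Those constraints are expectations of given functions, which a general WVaR is not. We know of no earlier solution for general WVaR at more than one date.

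This paper contributes in two ways. First, Theorem 4.2 treats the problem with several dates. For strictly feasible limits it proves that Lagrange multipliers exist, identifies the only possible solution, and decides when that candidate is optimal. The solution applies Wei's envelope once at each date, forward in time, to the output of the preceding date.

Second, we complete the theory for one terminal constraint. Wei's existence result needs an extra integrability condition, his (4.7). Its threshold is an unevaluated supremum, and his Appendix C leaves the general boundary case open. Theorem 5.1 removes the condition and computes the threshold. It also shows that, when his *risk reduction per cost* is bounded, all strictly feasible limits are solvable for all utilities exactly when that ratio attains its supremum. Theorem C.1 solves the boundary case.

The envelope technique is due to Rogers (2009), Xia and Zhou (2016), and Xu (2016), and we use it in Wei's form. As in his model, the agent evaluates all risks at time zero and commits to the resulting strategy.

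Sections 2 and 3 set up the problem, Section 4 solves it, Section 5 examines the solution, and Section 6 concludes. Appendix A develops the quantile formulation for several dates, Appendix B contains the other proofs, and Appendix C treats the boundary.

## 2 | RISK MEASURES

Let $\mathbb G$ be the set of nondecreasing, right-continuous functions $G:[0,1)\to[0,\infty)$. Write $G_X\in\mathbb G$ for the quantile function of a random variable $X\ge0$. We regard $dG$ as a measure on $[0,1)$ with mass $G(0)$ at zero. For a finite measure $\nu$ on $[0,1)$, put $\bar\nu(z)=\nu([z,1))$ and

$$\nu[G]:=\int_{[0,1)}G\,d\nu=\int_{[0,1)}\bar\nu\,dG .$$

The WVaR associated with a probability measure $\Phi$ on $[0,1)$ is

$$\rho_\Phi(X)=-\Phi[G_X].$$

The Dirac measure at $\alpha\in(0,1)$ gives $\mathrm{VaR}_\alpha$, and the uniform distribution on $[0,\alpha]$ gives $\mathrm{ES}_\alpha$. Mass at $1$ is excluded, as in Wei (2018, Assumption 4.5).

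For an integrable $Y\ge0$, let $q_Y$ be its nonincreasing rearrangement on $(0,1)$, and let $K_Y(z)=\int_z^1q_Y$. The function $K_Y$ is convex. With $\langle f,g\rangle=\int_0^1fg\,dz$, we have $\langle q_Y,G\rangle=\int K_Y\,dG$. We use the convention $0\cdot\infty=0$.

## 3 | MODEL

### 3.1 | Market

We work in the complete Brownian market of Wei (2018, Section 3.1), with state price density $\xi(t)$ and $\xi(0)=1$. Fix dates $0=t_0<t_1<\dots<t_n=T$ and write

$$\mathcal F_i=\mathcal F_{t_i},\qquad \xi_i=\xi(t_i),\qquad \xi=\xi_n,\qquad \zeta_i=\xi_i/\xi_{i-1}.$$

Each $\zeta_i$ is strictly positive and integrable.

**Assumption 3.1.** *Each $\zeta_i$ is atomless and independent of $\mathcal F_{i-1}$.*

This holds if the interest rate and the market price of risk $\theta$ are deterministic and $\int_{t_{i-1}}^{t_i}|\theta|^2dt>0$ for every $i$. For $n=1$ it is Wei's Assumption 4.1, and the coefficients may be random.

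A *plan* is an adapted sequence $\mathbf X=(X_0,\dots,X_n)$ of finite nonnegative random variables such that

$$\mathbb E[\zeta_iX_i\mid\mathcal F_{i-1}]\le X_{i-1},\qquad i=1,\dots,n.\tag{3.1}$$

Every nonnegative self-financing wealth process defines a plan. Conversely, a plan with equality in (3.1) can be replicated, by completeness (Karatzas & Shreve, 1998). Any slack can be invested in the riskless plan $(1/\mathbb E\xi_i)_i$. Hence every plan is dominated by one with the same $X_0$ and equality in (3.1), and it suffices to optimize over plans.

### 3.2 | Benchmark agent

Let $u:(0,\infty)\to\mathbb R$ and $u(0)=u(0+)$. Put $I=(u')^{-1}$ and $\tilde u(y)=\sup_{w>0}\{u(w)-yw\}$.

**Assumption 3.2.** *The utility $u$ is continuously differentiable, strictly increasing and strictly concave, with $u'(0+)=\infty$ and $u'(\infty)=0$. Moreover, $\mathbb E\tilde u(y\xi)<\infty$ for every $y>0$.*

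Wei's Assumptions 3.2, 3.3, and 3.5 imply this. Since $-\tilde u'=I$,

$$yI(y)\le2\big(\tilde u(y/2)-\tilde u(y)\big).\tag{3.2}$$

The unconstrained agent with initial wealth $x>0$ therefore has a finite value. Her optimal terminal wealth is $X^b=I(\lambda_b\xi)$, where $\mathbb E[\xi X^b]=x$.

Assumptions 3.1 and 3.2 are in force throughout the paper.

### 3.3 | Risk management at several dates

There are $m$ constraints. Constraint $j$ has a date $t_{i(j)}$ with $i(j)\ge1$, a weighting measure $\Phi_j$, and a level $\underline x_j\in\mathbb R$. Several constraints may share a date. Put

$$R_j(\mathbf X)=-\rho_{\Phi_j}(X_{i(j)}),\qquad R=(R_1,\dots,R_m).$$

The problem is

$$V(x,\underline x):=\sup\big\{\mathbb Eu(X_n):\ \mathbf X\text{ is a plan},\ X_0=x,\ R(\mathbf X)\ge\underline x\big\}.\tag{3.3}$$

Wei's model is the case $n=m=1$. The data $(x,\underline x)$ are *feasible* if some plan meets the constraints, and *strictly feasible* if some plan meets all $m$ risk constraints strictly. An *optimal solution* is a feasible plan that attains a finite value $V$.

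## 4 | SOLUTION

Following Wei, define the risk reduction per cost of constraint $j$ by

$$\kappa_j(z)=\frac{\bar\Phi_j(z)}{K_{\xi_{i(j)}}(z)},\qquad 0\le z<1.$$

It is bounded if and only if $\limsup_{z\uparrow1}\kappa_j(z)<\infty$.

Our results are expressed through the following recursion. Given $\lambda>0$ and $\mu\in\mathbb R^m_+$, let

$$\nu_i=\sum_{j:\,i(j)=i}\mu_j\Phi_j,\qquad \eta_0=\lambda .$$

For $i=1,\dots,n$, define

$$Y_i=\eta_{i-1}\zeta_i,\qquad Z_i=1-F_{Y_i}(Y_i),\qquad \varphi_i=\bar\nu_i-K_{Y_i}\ \text{ on }[0,1],\tag{4.1}$$

where $F_{Y_i}$ is the distribution function of $Y_i$. Step $i$ *succeeds* if $\varphi_i<0$ on $[0,1)$. In that case let $\delta_i$ be the concave envelope of $\varphi_i$, let $h_i$ be its right derivative, and set

$$\eta_i=h_i(Z_i).\tag{4.2}$$

Lemma B.1 shows that $\eta_i$ is positive and integrable. Thus $Y_{i+1}$ is atomless, $Z_{i+1}$ is uniform, and the recursion can continue.

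Let $\mathcal A$ be the set of pairs $(\lambda,\mu)$ for which all $n$ steps succeed. Neither the recursion nor $\mathcal A$ depends on $u$.

### 4.1 | Feasibility and well-posedness

The value $V$ is bounded above by the finite benchmark value. To describe feasibility, define

$$\Lambda(\mu)=\sup\{\mu\cdot R(\mathbf X):\ \mathbf X\text{ is a plan},\ X_0=1\},\qquad\mu\in\mathbb R^m_+ .\tag{4.3}$$

**Proposition 4.1.**

1. *A pair $(\lambda,\mu)$ belongs to $\mathcal A$ if and only if $\mu\cdot R(\mathbf X)<\lambda X_0$ for every plan with $X_0>0$. In particular, $\mathcal A$ is a convex cone and $\Lambda(\mu)=\inf\{\lambda:(\lambda,\mu)\in\mathcal A\}$, where $\inf\emptyset=\infty$.*
2. *The data are strictly feasible if and only if $\mu\cdot\underline x<\Lambda(\mu)x$ for all $\mu\in\mathbb R^m_+\setminus\{0\}$. These data form an open convex set, on which $V$ is finite and concave.*

We call $\mu\ne0$ *critical* if $(\Lambda(\mu),\mu)\in\mathcal A$. By part 1, this means that the supremum in (4.3) is finite but not attained.

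### 4.2 | Optimal solution

For $(\lambda,\mu)\in\mathcal A$, define

$$D(\lambda,\mu)=\mathbb E\tilde u(\eta_n)+\lambda x-\mu\cdot\underline x,\qquad X_i^{\lambda,\mu}=\frac1{\xi_i}\,\mathbb E\big[\xi\,I(\eta_n)\mid\mathcal F_i\big].\tag{4.4}$$

The multipliers will be determined by the conditions

$$X_0^{\lambda,\mu}=x,\qquad R(\mathbf X^{\lambda,\mu})\ge\underline x,\qquad \mu\cdot\big(R(\mathbf X^{\lambda,\mu})-\underline x\big)=0.\tag{4.5}$$

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold. In parts 1–3, let the data be strictly feasible.*

1. *The function $D$ is convex, and $V(x,\underline x)=\min_{\mathcal A}D$. For every minimizer $(\lambda,\mu)$:*

   **(a)** *$V(x,\underline x)=\mathbb Eu(I(\eta_n))$, and the terminal wealths of every maximizing sequence converge in law to $I(\eta_n)$.*

   **(b)** *Problem (3.3) has an optimal solution if and only if (4.5) holds. The solution is then unique and equals $\mathbf X^{\lambda,\mu}$.*

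   *Conversely, every pair in $\mathcal A$ that satisfies (4.5) is a minimizer.*

2. *Deleting the constraints with $\limsup_{z\uparrow1}\kappa_j(z)=\infty$ does not change $V$. Hence (3.3) has an optimal solution if and only if the reduced problem has one that satisfies the deleted constraints.*

3. *Suppose that every $\kappa_j$ is bounded. If some minimizer has $\lambda>\Lambda(\mu)$, then (3.3) has an optimal solution. In particular, if no vector is critical, a solution exists for every utility and all strictly feasible data.*

4. *Suppose that $\lim_{z\uparrow1}\kappa_j(z)=0$ for every $j$. Then no vector is critical. An optimal solution exists for all feasible data with $V>-\infty$, whether strictly feasible or not. Its terminal law is unique, and it is the limit as $\varepsilon\downarrow0$ of the optimal terminal laws for the strictly feasible levels $\underline x-\varepsilon\mathbf 1$.*

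**Remark 4.3.** For $n=m=1$, the wealth $I(\eta_1)$ is Wei's formula (4.8), with $\lambda_1=\lambda$ and $\lambda_2=\mu/\lambda$. Parts 1–3 require neither his condition (4.7) nor his full-support Assumption 4.3. Part 4 applies to every family of VaR and ES constraints, because then $\bar\Phi_j$ vanishes near $1$.

**Example 4.4.** Suppose that date $t_i$ carries one constraint, with multiplier $\mu_j>0$, and that step $i$ succeeds. For $\mathrm{VaR}_\alpha$,

$$\eta_i=Y_i-(Y_i-a_i)^+\mathbf 1_{\{Z_i\ge\alpha\}}.\tag{4.6}$$

For $\mathrm{ES}_\alpha$,

$$\eta_i=Y_i-\min\{(Y_i-a_i)^+,\ \mu_j/\alpha\}.\tag{4.7}$$

In both cases the constant $a_i$ is chosen so that $\mathbb E[Y_i-\eta_i]=\mu_j$. If the date has no positive multiplier, then $\eta_i=Y_i$.

To verify the formulas, write their right-hand sides as $h(Z_i)$. The function $h$ is nonincreasing, so $z\mapsto-\int_z^1h$ is concave. Integration shows that this function dominates $\varphi_i$ and agrees with it outside the interior of the interval where $h=a_i$. It is therefore the envelope.

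Thus the single-date corrections of Basak and Shapiro (2001) and Wei (2018, Example 4.9) are applied successively. Each acts on the kernel already corrected at earlier dates.

## 5 | PROPERTIES

### 5.1 | Existence of optimal solutions

We now take $n=m=1$, drop the index $j$, and write $q=q_\xi$, $K=K_\xi$, and $\bar\kappa=\sup_{[0,1)}\kappa$.

If $\bar\kappa=\infty$, Theorem 4.2(2) shows that a solution exists exactly when $X^b$ meets the constraint. Suppose that $\bar\kappa<\infty$. Levels below $\bar\kappa x$ are strictly feasible, and levels above it are infeasible. This bound can be smaller than Wei's $C_\Phi(x)$, which is computed over wealth of either sign.

When $\bar\kappa$ is not attained, let $h>0$ be the right derivative of the concave envelope of $\bar\Phi/\bar\kappa-K$. Put $H_\lambda=I(\lambda h)$ and $H_\infty=0$, and define

$$\lambda_c=\inf\{\lambda>0:\langle q,H_\lambda\rangle\le x\},\qquad s(\lambda)=\bar\kappa\big(x-\langle h,H_\lambda\rangle\big),\qquad S=s(\lambda_c).$$

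**Theorem 5.1.** *Let $n=m=1$ and $\bar\kappa<\infty$.*

1. *If $\bar\kappa$ is attained, an optimal solution exists for every $\underline x<\bar\kappa x$. The level $\underline x=\bar\kappa x$ is feasible and is solved in Theorem C.1.*
2. *If $\bar\kappa$ is not attained, an optimal solution exists for $\underline x<S$, and none exists for $\underline x>S$. At $\underline x=S$, one exists if and only if $\langle q,H_{\lambda_c}\rangle=x$. For $S<\underline x<\bar\kappa x$, the value is $\int_0^1u(H_\lambda)\,dz$, where $\lambda>\lambda_c$ is the unique solution of $s(\lambda)=\underline x$.*
3. *An optimal solution exists for every utility satisfying Assumption 3.2 and every $\underline x<\bar\kappa x$ if and only if $\bar\kappa$ is attained.*

Above the threshold, the agent would like to hold $H_\lambda$ and spend her remaining budget on a digital claim with ratio $\bar\kappa$. Such a claim can be approximated, but it does not exist.

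### 5.2 | Impacts on asset allocation

Basak and Shapiro (2001) and Wei (2018) show that a terminal VaR or ES limit makes severe losses worse. Adding dates does not remove this effect, as long as the risks are evaluated at time zero.

**Proposition 5.2.** *Suppose that each date carries at most one constraint, of VaR or ES type, and that the data are strictly feasible. Suppose also that the benchmark plan violates a constraint. Then there is a constant $\bar\xi$ such that the optimal terminal wealth is strictly smaller than $X^b$ on $\{\min_{i\ge1}\xi_i>\bar\xi\}$.*

This event has positive probability whenever $\zeta_1$ is unbounded, in particular in a Black–Scholes market.

## 6 | CONCLUSIONS

Under Assumption 3.1, finitely many WVaR constraints at different dates lead to a convex problem in quantile functions. For strictly feasible limits, this reduces to a program in $m+1$ multipliers and a forward recursion. For one terminal constraint, we have determined the set of solvable levels exactly.

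Our argument for several dates uses the independence of the growth factors, so it does not cover general stochastic investment opportunities. We have not treated a continuum of dates. With several constraints, we obtain the boundary solution only under the hypothesis of Theorem 4.2(4), and only as a limit.

## APPENDIX A: QUANTILE FORMULATION

For the one-date formulation, see He and Zhou (2011). Our extension chains one-period transitions, in the manner of Strassen (1965). We first relax each target distribution in second-order stochastic dominance, an idea used for cost-efficiency by Bernard and Sturm (2022). We then remove the relaxation by a local mean-preserving spread, of the kind used in the study of majorization (Kleiner, Moldovanu, & Strack, 2021).

We use three standard facts.

**(F1)** For $X\ge0$ and integrable $Y\ge0$, we have $\mathbb E[YX]\ge\langle q_Y,G_X\rangle$. If $Y$ is atomless and the right-hand side is finite, equality holds if and only if $X=G_X(1-F_Y(Y))$ a.s. (Jin & Zhou, 2008; Wei, 2018, Lemma A.2).

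**(F2)** For nonnegative random variables $f_k$, there are $\tilde f_k\in\operatorname{conv}(f_k,f_{k+1},\dots)$ that converge a.s. in $[0,\infty]$ (Delbaen & Schachermayer, 1994, Lemma A1.1).

**(F3)** On an atomless probability space, every $X\ge0$ equals $G_X(Z)$ a.s. for some uniform $Z$ (Föllmer & Schied, 2016, Appendix A.3).

Let $\mathcal K$ be the set of sequences $\mathbf G=(G_0,\dots,G_n)$ of quantile functions of plans. The function $G_0$ is constant, and we identify it with its value. Write $R_j(\mathbf G)=\Phi_j[G_{i(j)}]$ and $U(G)=\int_0^1u(G)\,dz$. Problem (3.3) amounts to maximizing $U(G_n)$ over $\mathbf G\in\mathcal K$ with $G_0=x$ and $R(\mathbf G)\ge\underline x$.

**Theorem A.1.** *The set $\mathcal K$ is a convex cone. It is closed under a.e. convergence of the components to elements of $\mathbb G$. If $\mathbf G\in\mathcal K$, if $h\ge0$ is integrable on $(0,1)$, and if $Z$ is uniform and independent of $\zeta_i$, then*

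$$\langle h,G_{i-1}\rangle\ge\langle q_{h(Z)\zeta_i},G_i\rangle.\tag{A.1}$$

*Proof.* Write $f\succeq H$ if

$$\mathbb E(v-f)^+\le\int_0^1(v-H)^+dz\quad\text{for all }v\ge0.$$

By convex conjugacy, this is equivalent to $\int_0^pG_f\ge\int_0^pH$ for all $p\in[0,1]$.

Fix $i$, write $\zeta=\zeta_i$, and work on a product space carrying $\zeta$ and an independent uniform $Z$. For $G,H\in\mathbb G$, write $G\rhd_iH$ if there is a Borel function $f\ge0$ such that

$$\mathbb E[\zeta f(z,\zeta)]\le G(z)\ \text{ for a.e. }z,\qquad f(Z,\zeta)\succeq H.\tag{A.2}$$

*Step 1: the relation $\rhd_i$ defines a closed convex cone.* Positive homogeneity is clear. Additivity follows because

$$\int_0^pG_f=\inf\{\mathbb E[f\mathbf 1_A]:\mathbb P(A)=p\}$$

is superadditive in $f$.

Suppose that $G^k\to G$ and $H^k\to H$ a.e., and that $f_k$ satisfies (A.2) for $(G^k,H^k)$. Take a limit $f$ of convex combinations as in (F2). Fatou's lemma gives the first condition in (A.2), so $f$ is a.s. finite. Convexity of $w\mapsto(v-w)^+$ and bounded convergence give the second.

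*Step 2: if $G\rhd_iH$, then $f$ can be chosen with quantile function exactly $H$.* Among the functions satisfying (A.2), minimize

$$J(f)=\mathbb E\left[\frac{\zeta f(Z,\zeta)}{1+G(Z)}\right]\le1.$$

A minimizer $f$ exists by the argument of Step 1. Put

$$p(v)=\mathbb E(v-f)^+,\qquad\bar p(v)=\int_0^1(v-H)^+dz,\qquad O=\{v>0:p(v)<\bar p(v)\}.$$

The set $O$ is open. We claim that $\mathbb P(f\in O)=0$.

Otherwise $A=\{a\le f\le b\}$ has positive probability for some $[a,b]\subset O$. Choose $\varepsilon>0$ so small that $[a-\varepsilon,b+\varepsilon]\subset O$ and $\bar p-p>\varepsilon$ on this interval. Define

$$g=\mathbf 1_A\left(e^{-\zeta}-\frac{\mathbb E[e^{-\zeta}\mathbf 1_A\mid Z]}{\mathbb P(A\mid Z)}\right),$$

with $0/0=0$. Then $|g|\le1$ and $\mathbb Eg=0$.

Replacing $f$ by $f+\varepsilon g\ge0$ leaves $p(v)$ unchanged for $v\notin(a-\varepsilon,b+\varepsilon)$, and changes it by at most $\varepsilon$ elsewhere. Hence $f+\varepsilon g\succeq H$. Moreover, $\mathbb E[\zeta g\mid Z]$ equals $\mathbb P(A\mid Z)$ times the covariance of $\zeta$ and $e^{-\zeta}$ given $Z$ and $A$. Since $\zeta$ is atomless, it is strictly negative wherever $\mathbb P(A\mid Z)>0$. Thus $f+\varepsilon g$ satisfies (A.2) and has a smaller value of $J$. This contradiction proves the claim.

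Let $(a,b)$ be a component of $O$. By the claim, $p$ is affine on it, and $p(a)=\bar p(a)$.

- If $b<\infty$, then also $p(b)=\bar p(b)$. Convexity of $\bar p$ gives $\bar p\le p$ on $(a,b)$.
- If $b=\infty$, then $f\le a$ a.s. Hence $p(v)=\bar p(a)+v-a\ge\bar p(v)$ for $v>a$.

Both conclusions contradict the definition of $O$. Therefore $p=\bar p$, and $f$ has quantile function $H$.

*Step 3: a sequence with constant $G_0$ lies in $\mathcal K$ if and only if $G_{i-1}\rhd_iG_i$ for every $i$.* Given a plan, write

$$\mathbb E[X_i\mid X_{i-1},\zeta_i]=g(X_{i-1},\zeta_i).$$

By (3.1) and independence, $\mathbb E[\zeta_ig(w,\zeta_i)]\le w$ for almost every $w$ under the law of $X_{i-1}$. Jensen's inequality gives $g(X_{i-1},\zeta_i)\succeq G_i$. So $f(z,\cdot)=g(G_{i-1}(z),\cdot)$ satisfies (A.2).

Conversely, choose functions $f_i$ as in Step 2. Then (F1) gives

$$\langle h,G_{i-1}\rangle\ge\mathbb E[h(Z)\zeta_if_i(Z,\zeta_i)]\ge\langle q_{h(Z)\zeta_i},G_i\rangle,$$

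which is (A.1). Set $X_0=G_0$ and $X_1=G_1(1-F_{\zeta_1}(\zeta_1))$. Inequality (A.1) with $h=1$ gives (3.1) for $i=1$.

For $i\ge2$, the $\sigma$-field $\mathcal F_{i-1}$ is atomless. By (F3), $X_{i-1}=G_{i-1}(Z')$ for an $\mathcal F_{i-1}$-measurable uniform $Z'$. Put $X_i=f_i(Z',\zeta_i)$. By independence, $X_i$ has quantile function $G_i$ and satisfies (3.1).

Steps 1 and 3 prove the theorem. □

**Lemma A.2.** *Let $\mathbf G^k\in\mathcal K$ with $G_0^k=x$. Then $G_i^k\le x/K_{\xi_i}$, and a subsequence converges a.e. to some $\mathbf G\in\mathcal K$. Along such a subsequence,*

$$\limsup_kU(G_n^k)\le U(G_n),\tag{A.3}$$

*and, for every finite measure $\nu$ on $[0,1)$,*

$$\limsup_k\nu[G_i^k]\le\nu[G_i]+\lim_{z\uparrow1}\limsup_k\int_{(z,1)}\bar\nu\,dG_i^k.\tag{A.4}$$

*In particular, $\limsup_kR_j(\mathbf G^k)\le R_j(\mathbf G)$ whenever $\lim_{z\uparrow1}\kappa_j(z)=0$.*

*Proof.* By (3.1) and (F1), $\int K_{\xi_i}\,dG_i^k\le x$. This gives the pointwise bound. Helly's theorem and Theorem A.1 give the subsequence.

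For $y>0$, apply Fatou's lemma to the nonnegative functions $\tilde u(yq_\xi)+yq_\xi G_n^k-u(G_n^k)$. It yields $\limsup_kU(G_n^k)\le U(G_n)+yx$. Letting $y\downarrow0$ proves (A.3).

For (A.4), write

$$\nu[G_i^k]=\int G_i^k(s\wedge z)\,\nu(ds)+\int_{(z,1)}\bar\nu\,dG_i^k.$$

Monotonicity and right-continuity give $\limsup_kG_i^k\le G_i$ at every point. The first integrand is uniformly bounded, so the first term has upper limit at most $\nu[G_i]$. For $\nu=\Phi_j$ and $i=i(j)$, the second term is at most $x\sup_{s>z}\kappa_j(s)$. □

## APPENDIX B: PROOFS

### B.1 The recursion

The first lemma is the usual envelope inequality; compare Wei (2018, Proposition B.6 and Lemma B.7).

**Lemma B.1.** *If step $i$ succeeds, then $h_i>0$ and $K_{\eta_i}=-\delta_i$. For $G\in\mathbb G$,*

$$\langle q_{Y_i},G\rangle\ge\nu_i[G]+\langle h_i,G\rangle.\tag{B.1}$$

*Equality holds if $G$ is a.e. equal to a function of $h_i$.*

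*Proof.* The function $\varphi_i$ is upper semicontinuous on $[0,1]$, with $\varphi_i(1)=0$. Its envelope is therefore continuous, agrees with it at both endpoints, and is affine on each component of $\{\delta_i>\varphi_i\}$.

Given $z<z'<1$, choose $\varepsilon>0$ with $\varphi_i\le-\varepsilon$ on $[0,z']$. The affine function $s\mapsto\varepsilon(s-z')$ dominates $\varphi_i$. Hence $\delta_i(z)<0$ and $h_i(z)\ge-\delta_i(z)/(1-z)>0$. Also $K_{\eta_i}(z)=\int_z^1h_i=-\delta_i(z)$.

Integrating $K_{Y_i}\ge\bar\nu_i-\delta_i$ against $dG$ gives (B.1). If $G$ is a function of $h_i$, then $dG$ does not charge $\{\delta_i>\varphi_i\}$, and equality holds. □

Put $h_0=\lambda$. By independence, $Y_i$ has the law of $h_{i-1}(Z)\zeta_i$. For $(\lambda,\mu)\in\mathcal A$ and $\mathbf G\in\mathcal K$, inequalities (A.1) and (B.1) give

$$\langle h_{i-1},G_{i-1}\rangle\ \ge\ \langle q_{Y_i},G_i\rangle\ \ge\ \nu_i[G_i]+\langle h_i,G_i\rangle.\tag{B.2}$$

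All terms are finite, by induction on $i$. Summing gives

$$\lambda G_0\ge\mu\cdot R(\mathbf G)+\langle h_n,G_n\rangle.\tag{B.3}$$

The next lemma identifies plans for which nothing is lost in this chain.

**Lemma B.2.** *Suppose that steps $1,\dots,l-1$ succeed. Let $X_l$ be a nonnegative, nonincreasing function of $Y_l$ with $\mathbb E[\xi_lX_l]<\infty$. Define $X_{i-1}=\mathbb E[\zeta_iX_i\mid\mathcal F_{i-1}]$ for $i\le l$, and let $G_i=G_{X_i}$. Then*

$$\lambda X_0=\sum_{i<l}\nu_i[G_i]+\mathbb E[Y_lX_l].\tag{B.4}$$

*In particular, let $(\lambda,\mu)\in\mathcal A$, and let $X_n$ be a nonnegative, nonincreasing function of $\eta_n$ with finite cost. Then its replicating plan gives equality in (B.3).*

*Proof.* If $X_i=g(Y_i)$ with $g$ nonincreasing, independence gives

$$X_{i-1}=f(\eta_{i-1}),\qquad f(y)=\mathbb E[\zeta_ig(y\zeta_i)].$$

The function $f$ is nonincreasing. For $i\ge2$, $\eta_{i-1}$ is a nondecreasing function of $Y_{i-1}$, so the argument can be repeated.

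Thus, for $1\le i<l$, we have $X_i=G_i(Z_i)$ with $G_i$ a function of $h_i$. Lemma B.1 gives

$$\mathbb E[\eta_{i-1}X_{i-1}]=\mathbb E[Y_iX_i]=\nu_i[G_i]+\mathbb E[\eta_iX_i].$$

Also $\mathbb E[\eta_{l-1}X_{l-1}]=\mathbb E[Y_lX_l]$. Summing proves (B.4). The last assertion follows by applying Lemma B.1 once more, at $i=n$. □

Apply Lemma B.2 to the digital claim $X_l=\mathbf 1_{\{Z_l\ge z\}}$, where $0\le z<1$, and set wealth to zero after $t_l$. We obtain a plan $\mathbf X^{l,z}$ such that

$$-\varphi_l(z)=\lambda X_0^{l,z}-\mu\cdot R(\mathbf X^{l,z}),\qquad X_0^{l,z}\ge\max\{K_{\xi_l}(z),\,K_{Y_l}(z)/\lambda\}>0.\tag{B.5}$$

Here the first lower bound comes from (F1), and the second from (B.4).

### B.2 Proof of Proposition 4.1

1. Let $(\lambda,\mu)\in\mathcal A$ and $X_0>0$. After reinvesting any slack, which does not lower $R$, we may assume that $G_n\ne0$. Since $h_n>0$, (B.3) gives $\mu\cdot R(\mathbf X)<\lambda X_0$.

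   Conversely, suppose that step $l$ is the first to fail, with $\varphi_l(z)\ge0$ for some $z<1$. By (B.5), the plan $\mathbf X^{l,z}$ violates the strict inequality. The other assertions follow from this equivalence and homogeneity.

2. By Theorem A.1, the set

   $$\Delta=\{y\in\mathbb R^m:\ y\le R(\mathbf G)\text{ for some }\mathbf G\in\mathcal K\text{ with }G_0=1\}$$

   is convex. Its support function is $\Lambda$ on $\mathbb R^m_+$ and is infinite elsewhere. Strict feasibility means $\underline x/x\in\operatorname{int}\Delta$. The supporting hyperplane theorem gives the stated criterion, and the set of such data is open and convex.

   Mixing a strictly feasible plan with a small amount of the riskless plan gives $V>-\infty$. Finally, $V$ is concave because $\mathcal K$ is convex, $R$ is linear on it, and $U$ is concave. □

### B.3 Proof of Theorem 4.2

#### B.3.1 The Lagrangian

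For $(\lambda,\mu)\in\mathcal A$, we claim that

$$\sup_{\mathbf G\in\mathcal K}\{U(G_n)+\mu\cdot R(\mathbf G)-\lambda G_0\}=\mathbb E\tilde u(\eta_n).\tag{B.6}$$

By (B.3), the expression in braces is at most $U(G_n)-\langle h_n,G_n\rangle\le\int_0^1\tilde u(h_n)\,dz$.

For the reverse inequality, use the plan that replicates $f_k(\eta_n)$, where $f_k(y)=I((y\vee k^{-1})\wedge k)$. By Lemma B.2, its Lagrangian is

$$\mathbb E\big[u(f_k(\eta_n))-\eta_nf_k(\eta_n)\big]=\mathbb E\max_{I(k)\le w\le I(1/k)}\{u(w)-\eta_nw\}.$$

This is finite for $k=1$ and increases to $\mathbb E\tilde u(\eta_n)$, which proves (B.6). It follows that $D$ is convex and that $V\le D$ on $\mathcal A$.

#### B.3.2 Existence of multipliers

Let the data be strictly feasible. By Proposition 4.1, $V$ has a supergradient $(\lambda,-\mu)$ at $(x,\underline x)$. Monotonicity gives $\lambda\ge0$ and $\mu\ge0$.

If $\mathbf G\in\mathcal K$ and $y\le R(\mathbf G)$ is a finite vector, then $(G_0+\varepsilon,\,y-\varepsilon\mathbf 1)$ is strictly feasible and has value at least $U(G_n)$. Apply the supergradient inequality and let $\varepsilon\downarrow0$ and $y\uparrow R(\mathbf G)$. Whenever $U(G_n)>-\infty$, we obtain

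$$U(G_n)+\mu\cdot R(\mathbf G)-\lambda G_0\le V(x,\underline x)-\lambda x+\mu\cdot\underline x.\tag{B.7}$$

Suppose that $\lambda=0$ or $(\lambda,\mu)\notin\mathcal A$. By Proposition 4.1 and reinvestment of slack, there is $\mathbf H\in\mathcal K$ with $H_n\ne0$ and $\mu\cdot R(\mathbf H)\ge\lambda H_0$. Let $\mathbf G^k$ be a maximizing sequence for (3.3). Since $\mathbf G^k+\mathbf H\in\mathcal K$, (B.7) gives $U(G_n^k+H_n)\le V$.

On the other hand, $G_n^k\le B:=x/K_\xi$. By concavity,

$$U(G_n^k+H_n)-U(G_n^k)\ge\int_0^1\big[u(B+H_n)-u(B)\big]dz>0.$$

The lower bound does not depend on $k$, which contradicts $U(G_n^k)\to V$. Hence $(\lambda,\mu)\in\mathcal A$. Now (B.6) and (B.7) give $D(\lambda,\mu)\le V$, so $V=\min_{\mathcal A}D$.

#### B.3.3 Identification of the solution

Fix any minimizer $(\lambda,\mu)$. For a feasible $\mathbf G$ with finite utility,

$$
\begin{aligned}
V-U(G_n)={}&\int_0^1\big[\tilde u(h_n)+h_nG_n-u(G_n)\big]dz\\
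&+\big[\lambda x-\mu\cdot R(\mathbf G)-\langle h_n,G_n\rangle\big]+\mu\cdot\big(R(\mathbf G)-\underline x\big).
\end{aligned}\tag{B.8}
$$

All three terms are nonnegative. The second is the sum of the gaps in the inequalities (B.2).

Let $\mathbf G^k$ be a maximizing sequence, and let $\mathbf G$ be the limit of a subsequence as in Lemma A.2. Every term of (B.8) tends to zero. Fatou's lemma applied to the first term gives $G_n=I(h_n)$ a.e. Since this holds for every such subsequence, the terminal wealths converge in law to $I(\eta_n)$.

The other two terms show that $\langle h_n,G_n^k\rangle\to\lambda x-\mu\cdot\underline x$. By (A.3) and Fatou's lemma,

$$V\le U(G_n)=\int_0^1\tilde u(h_n)\,dz+\langle h_n,G_n\rangle\le D(\lambda,\mu)=V.$$

This proves part 1(a), and also gives

$$\lim_k\langle h_n,G_n^k\rangle=\langle h_n,G_n\rangle=\lambda x-\mu\cdot\underline x.\tag{B.9}$$

Now let $\mathbf X$ be an optimal plan, with quantile functions $G_i$. All terms of (B.8) vanish, so (B.2) consists of equalities. Suppose that $\mathbb E[\eta_{i-1}X_{i-1}]=\langle h_{i-1},G_{i-1}\rangle$, which is true for $i=1$. Then

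$$\langle h_{i-1},G_{i-1}\rangle=\mathbb E[\eta_{i-1}X_{i-1}]\ge\mathbb E[Y_iX_i]\ge\langle q_{Y_i},G_i\rangle,$$

and the two ends are equal. Since $\eta_{i-1}>0$, equality holds in (3.1). By (F1), $X_i=G_i(Z_i)$, and so $\mathbb E[\eta_iX_i]=\langle h_i,G_i\rangle$.

By induction, $X_n=G_n(Z_n)=I(\eta_n)$ and $\mathbf X=\mathbf X^{\lambda,\mu}$. The last term of (B.8) vanishes, so (4.5) holds.

Conversely, let any pair in $\mathcal A$ satisfy (4.5). Lemma B.2 gives $\mathbb E[\eta_nI(\eta_n)]=\lambda x-\mu\cdot\underline x$. Hence the feasible plan $\mathbf X^{\lambda,\mu}$ has utility $D(\lambda,\mu)\ge V$. The plan is optimal, and the pair is a minimizer. This completes part 1.

#### B.3.4 Attainability

*Part 2.* The cheapest claim at date $t_{i(j)}$ with quantile function $\mathbf 1_{[z,1)}$ costs $K_{\xi_{i(j)}}(z)$. Therefore $\Lambda(\mu)\ge\mu_j\sup\kappa_j$. If $\kappa_j$ is unbounded, every pair in $\mathcal A$ has $\mu_j=0$. The original and reduced problems then have the same dual problem, and part 1 gives them the same value.

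*Part 3.* Let the minimizer satisfy $\varepsilon:=\lambda-\Lambda(\mu)>0$. By (B.5),

$$\varphi_i\le-\varepsilon K_{\xi_i},\qquad\varphi_i\le-\frac\varepsilon\lambda K_{Y_i}.$$

The right-hand sides are concave, so they also dominate $\delta_i=-K_{\eta_i}$. As the $\kappa_j$ are bounded, there is a constant $C$ such that

$$K_{Y_i}\le CK_{\eta_i},\qquad\bar\Phi_j\le CK_{\eta_{i(j)}}\qquad\text{for all }i,j.\tag{B.10}$$

Take a maximizing sequence $\mathbf G^k\to\mathbf G$ as in Lemma A.2. We prove by backward induction that

$$\langle h_i,G_i^k\rangle\to\langle h_i,G_i\rangle.\tag{B.11}$$

For $i=n$, this is (B.9). Suppose that it holds for $i$. Scheffé's lemma gives $h_iG_i^k\to h_iG_i$ in $L^1$. Hence

$$\lim_{z\uparrow1}\limsup_k\int_{(z,1)}K_{\eta_i}\,dG_i^k\le\lim_{z\uparrow1}\int_z^1h_iG_i\,ds=0.$$

By (B.10), the remainder in (A.4) vanishes for $\nu(ds)=q_{Y_i}(s)\,ds$. It also vanishes for $\nu=\Phi_j$ whenever $i(j)=i$. The latter shows that $R_j(\mathbf G)\ge\underline x_j$ for these $j$.

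The gaps in (B.2) tend to zero along the sequence. The former therefore gives

$$\limsup_k\langle h_{i-1},G_{i-1}^k\rangle=\limsup_k\langle q_{Y_i},G_i^k\rangle\le\langle q_{Y_i},G_i\rangle\le\langle h_{i-1},G_{i-1}\rangle,$$

where the last step is (B.2) for $\mathbf G\in\mathcal K$. Together with Fatou's lemma, this proves (B.11) for $i-1$.

Thus $\mathbf G$ satisfies every constraint, and it is optimal by (A.3). Finally, a pair in $\mathcal A$ with $\mu$ not critical has $\lambda>\Lambda(\mu)$, which gives the last assertion.

*Part 4.* By Lemma A.2, the supremum in (4.3) is attained, so no vector is critical. The same lemma shows that every maximizing sequence for (3.3) has a feasible limit with utility at least $V$. The optimal terminal quantile function is unique, because $\mathcal K$ is convex and $U$ is strictly concave.

The solutions for $\underline x-\varepsilon\mathbf 1$ have utility at least $V(x,\underline x)$. By Lemma A.2, each of their limit points as $\varepsilon\downarrow0$ is feasible and optimal for $\underline x$. Uniqueness gives the asserted convergence. □

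### B.4 Proof of Theorem 5.1

For $n=m=1$, we have $(\lambda,\mu)\in\mathcal A$ exactly when $\mu\kappa<\lambda$ on $[0,1)$. Hence $\Lambda(\mu)=\mu\bar\kappa$, and $\mu>0$ is critical exactly when $\bar\kappa$ is not attained. Part 1 follows from Theorem 4.2(3) and Theorem C.1.

Suppose that $\bar\kappa$ is not attained. Then $\Phi[G]<\bar\kappa\langle q,G\rangle$ for every nonzero $G$ of finite cost, so the level $\bar\kappa x$ is infeasible. The pair $(\lambda,\lambda/\bar\kappa)$ belongs to $\mathcal A$ and has $h_1=\lambda h$. When $\langle q,H_\lambda\rangle\le x$, the equality case of Lemma B.1 gives

$$s(\lambda)=\Phi[H_\lambda]+\bar\kappa\big(x-\langle q,H_\lambda\rangle\big).\tag{B.12}$$

We claim that a level $\underline x<\bar\kappa x$ has no optimal solution if and only if

$$\underline x=s(\lambda)\quad\text{and}\quad\langle q,H_\lambda\rangle<x\quad\text{for some }\lambda\in(0,\infty).\tag{B.13}$$

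Suppose that there is no solution. By Theorem 4.2(3), a dual minimizer has the form $(\lambda,\lambda/\bar\kappa)$. Equation (B.9) gives $\underline x=s(\lambda)$. Maximizing sequences converge to $H_\lambda$, so Fatou's lemma gives $\langle q,H_\lambda\rangle\le x$. If equality held, (B.12) would give (4.5). Thus (B.13) holds.

Conversely, assume (B.13), and put $e=x-\langle q,H_\lambda\rangle>0$. The quantile function

$$H_\lambda+\frac e{K(z)}\mathbf 1_{[z,1)}$$

costs $x$ and reaches the level $\Phi[H_\lambda]+e\kappa(z)$. By (B.12), these levels approach $\underline x$ as $\kappa(z)\to\bar\kappa$. Continuity of $V$ gives

$$V(x,\underline x)\ge U(H_\lambda)=D(\lambda,\lambda/\bar\kappa).$$

So this pair is a minimizer and $V=U(H_\lambda)$. Since $e>0$, condition (4.5) fails, and there is no solution. The claim is proved.

If $\lambda_c=\infty$, then (B.13) never holds and $S=\bar\kappa x$, which gives part 2 in this case. Otherwise, monotone convergence shows that $\lambda_c>0$ and $\langle q,H_{\lambda_c}\rangle\le x$. The cost is strictly smaller than $x$ for $\lambda>\lambda_c$. By dominated convergence, $s$ is a continuous increasing bijection from $[\lambda_c,\infty)$ onto $[S,\bar\kappa x)$. Part 2 now follows from the claim.

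For part 3, it remains to find a utility with $\lambda_c<\infty$ when $\bar\kappa$ is not attained. Since $h>0$, we can choose $y_k\downarrow0$ with $y_k\le2^{-k}$ and $\int_{\{h<y_k\}}q\,dz\le2^{-k}$. Choose a continuous decreasing bijection $I$ of $(0,\infty)$ with $I(y_k)=k$. Then

$$I(y)\le1+\sum_k\mathbf 1_{\{y<y_k\}}.$$

It follows that $\int_0^1I(y)\,dy<\infty$. Any $u$ with $u'=I^{-1}$ is therefore bounded above and satisfies Assumption 3.2. It also follows that $\langle q,H_1\rangle<\infty$, so $\lambda_c<\infty$ by dominated convergence. For this utility, $S<\bar\kappa x$. □

### B.5 Proof of Proposition 5.2

By Theorem 4.2, the optimal plan is $\mathbf X^{\lambda,\mu}$ for a pair satisfying (4.5). We have $\mu\ne0$, since otherwise this would be the benchmark plan.

Formulas (4.6) and (4.7) give $0\le Y_i-\eta_i\le c_i$ for some constants $c_i$. Moreover, $\mathbb E[Y_i-\eta_i]>0$ for at least one $i$. Since

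$$\frac{\eta_n}\xi=\lambda-\sum_{i=1}^n\frac{Y_i-\eta_i}{\xi_i},$$

we have $\eta_n\le\lambda\xi$, with strict inequality on a set of positive probability. Consequently,

$$\mathbb E[\xi I(\lambda\xi)]<\mathbb E[\xi I(\eta_n)]=x,$$

and so $\lambda>\lambda_b$. Put $\bar\xi=\sum_ic_i/(\lambda-\lambda_b)$. On $\{\min_{i\ge1}\xi_i>\bar\xi\}$ we have $\eta_n>\lambda_b\xi$, that is, $I(\eta_n)<X^b$. □

## APPENDIX C: BOUNDARY SOLUTION

Let $n=m=1$ and $\underline x=\bar\kappa x$, and suppose that $\bar\kappa$ is attained. Since $\kappa$ is upper semicontinuous, the set

$$M=\{z\in[0,1):\kappa(z)=\bar\kappa\}$$

is closed in $[0,1)$. Let $z_0=\min M$. Define $\bar q$ on $(z_0,1)$ by replacing $q$ with its average on each component of $(z_0,1)\setminus M$, leaving it unchanged on $M$. This function is positive and, up to a null set, nonincreasing.

**Theorem C.1.** *There is a unique $y>0$ with $\int_{z_0}^1\bar q\,I(y\bar q)\,dz=x$. With $Z=1-F_\xi(\xi)$, the terminal wealth*

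$$X^*=I\big(y\bar q(Z)\big)\,\mathbf 1_{\{Z>z_0\}}$$

*is feasible. If $z_0=0$ or $u(0)>-\infty$, it is the unique optimal terminal wealth. Otherwise, every feasible wealth has expected utility $-\infty$.*

*Proof.* A feasible wealth $X$ with quantile function $G$ satisfies

$$\bar\kappa x\le\int\kappa K\,dG\le\bar\kappa\langle q,G\rangle\le\bar\kappa\,\mathbb E[\xi X]\le\bar\kappa x.$$

By (F1), feasibility is therefore equivalent to three conditions: $X=G(Z)$, $\langle q,G\rangle=x$, and $dG$ is carried by $M$. The last says that $G$ vanishes on $[0,z_0)$ and is constant on each component of $(z_0,1)\setminus M$. For such $G$, we have $\langle q,G\rangle=\int_{z_0}^1\bar qG\,dz$.

By Jensen's inequality and Assumption 3.2, $\tilde u(y\bar q)$ is integrable for every $y>0$. By (3.2), so is $\bar qI(y\bar q)$. Its integral decreases continuously and strictly from $\infty$ to $0$ as $y$ increases. This determines $y$ and shows that $X^*$ is feasible.

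Every feasible $G$ satisfies

$$\int_{z_0}^1u(G)\,dz\le\int_{z_0}^1\tilde u(y\bar q)\,dz+yx,$$

with equality if and only if $G=I(y\bar q)$ a.e. on $(z_0,1)$. The interval $[0,z_0)$ contributes $z_0u(0)$ to the utility of every feasible wealth, which proves the remaining assertions. □

The boundary problem in Wei (2018, Appendix C) has $\bar\kappa=1/\mathbb E\xi=\kappa(0)$, so $z_0=0$. Theorem C.1 solves it for an arbitrary set $M$, including the infinite case left open there.
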